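# The Price of Matrix Size in Kernel Sums-of-Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel sum-of-squares models encode a function with positive semi-definite (PSD) values by a positive operator $A$, whose norm governs their guarantees. Yet, the available representation theorem requires uniformly positive definite values, and does not say how large $A$ must be near singularity. In this paper, we show that singularity has a price which is specific to large matrices. For the Sobolev kernel of order $s>3/2$ and any $2<k<2s$, we construct curves of $d\times d$ PSD matrices in the unit ball of $C^k$ whose representations all satisfy $\|A\|\ge c\,d^{2s-3}$. We then show that these curves are extremal when $k>s$: over all sizes, the worst-case operator norm for curves with eigenvalues at least $\varepsilon$ has exact order $\varepsilon^{-(2s-3)(2s-k)/(k(2s-2))}$. The growth disappears when $k>2s$ or $s<3/2$. Finally, we prove that $k>2s-1$ suffices for each fixed size, so that uniformity in the size costs exactly one derivative.

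**Keywords:** PSD matrices, kernels, sums of squares, lower bounds

## 1. Introduction

Kernel methods owe much of their success to models that are linear in their parameters. Sum-of-squares (SoS) models keep this linearity while enforcing positivity everywhere. They were introduced for scalar functions by Marteau-Ferey et al. (2020), and extended by Muzellec et al. (2021) to PSD-valued functions, written $F_A(t)=\Phi(t)^*A\Phi(t)$ with $A\succeq0$. The resulting algorithms penalize the trace or the Hilbert–Schmidt norm of $A$, and their error bounds scale with the norm of an operator representing the target.

Yet, little is known about when such an operator exists and how large it must be. Muzellec et al. (2021, Section 5.1) represent the Hessian of a smooth strongly convex function through its matrix square root. Their argument applies to any smooth, uniformly positive definite function, and they conjecture that weaker conditions suffice. The question already arises for curves of matrices, such as the rank-one geodesic in their experiments.

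For scalar functions, conditions on the zeros were given by Rudi et al. (2020) and Marteau-Ferey et al. (2024). In one variable, smoothness alone can replace strict positivity: Bony (2005) proved that a non-negative $C^{2m}$ function is a sum of two squares of $C^m$ functions. For matrices, the square root of a $C^2$ PSD function is locally Lipschitz (Freidlin, 1968). Korobenko and Sawyer (2021) obtain smoother decompositions for certain matrices comparable to diagonal ones. They also exhibit a $3\times3$ function of three variables that is not a finite sum of squares of $C^{1,\alpha}$ vector fields. In one variable, however, PSD trigonometric polynomials factor with no increase in degree, whatever their size (Rosenblum, 1968). This suggests that curves of matrices should be no harder to represent than scalar functions. We show that they are harder, and measure by how much.

**Contributions.** The first part of this work gives lower bounds for the Sobolev kernel of order $s>3/2$:

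1. For every $2<k<2s$, we construct explicit curves of $d\times d$ PSD matrices, bounded in $C^k$, whose exact or sufficiently accurate representations have operator norm at least $c\,d^{2s-3}$ (Theorem 1).
2. We deduce that the operator-valued model suggested by Muzellec et al. (2021) misses a curve that is $C^k$ for all $k<2s$ (Corollary 2).

The second part shows how much room these examples leave:

3. We prove upper bounds that are uniform in $d$ (Theorem 4). They show that neither $2s$ nor $3/2$ can be moved, and give the exact worst-case dependence of the operator norm and of the trace on the smallest eigenvalue (Corollary 5).
4. We find the smoothness needed for a fixed size: $2s-1$ in operator norm, $2s-1/2$ in Hilbert–Schmidt norm and $2s$ in trace (Theorem 6).

## 2. Background and Setting

We first fix notation, then recall the model and define the quantity under study.

### 2.1 Notation

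For $q\in[1,\infty]$, $\|A\|_q$ is the Schatten norm. For $A\succeq0$, the values $q=1,2,\infty$ give the trace, the Hilbert–Schmidt norm and the operator norm $\|A\|$. We write $|M|^2=M^*M$ and $\langle\xi\rangle=(1+\xi^2)^{1/2}$.

Let $k=n+\alpha$ with $n\in\mathbb N$ and $0<\alpha\le1$. For an operator-valued function $F$ on $\mathbb R$, $\|F\|_{C^k}$ is the largest of the uniform norms of $F,\dots,F^{(n)}$ and the $\alpha$-Hölder constant of $F^{(n)}$, all measured in operator norm. The constants $c,C>0$ may change from line to line, and depend only on $s$, $k$ and $q$.

### 2.2 Sobolev Kernels and Sums-of-Squares

Let $\mathcal X=(-1,1)$ and $s>1/2$. The reproducing kernel Hilbert space of the Sobolev kernel of order $s$ is $\mathcal H=H^s(\mathcal X)$, the space of restrictions of functions in $H^s(\mathbb R)$. We call $k$ *admissible* if $k>s$, or if $k=s$ is an integer. In that case, $C^k$ functions belong to $\mathcal H$.

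Let $\Phi(t)^*:\mathcal H^d\to\mathbb R^d$ be evaluation at $t$. A bounded operator $A\succeq0$ on $\mathcal H^d$ defines $F_A(t)=\Phi(t)^*A\Phi(t)$. We say that $A$ *represents $F$ with error $\delta$* if $\sup_{\mathcal X}\|F_A-F\|\le\delta$.

### 2.3 The Cost of a Representation

Let $\Omega_q(F)$ be the infimum of $\|A\|_q$ over exact representations of $F$, with $\inf\emptyset=\infty$. Let $\mathcal F_d(\varepsilon)$ be the set of curves of real symmetric $d\times d$ matrices with $\|F\|_{C^k}\le1$ and $F\succeq\varepsilon I$ on $\mathbb R$. Positivity is required beyond $\mathcal X$ in order to exclude boundary effects. We study

$$W_q(d,\varepsilon)=d^{-1/q}\sup_{F\in\mathcal F_d(\varepsilon)}\Omega_q(F).$$

The factor $d^{1/q}$ is the order of the cost of the constant curve $I$. For $2<k<2s$, we set

$$\gamma=\frac{2s-k}{k(2s-2)}.$$

## 3. Building PSD Curves with No Small Representation

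In this section, we state our main result and describe the curves behind it.

**Theorem 1 (Lower bound).** *Let $s>3/2$ and $2<k<2s$. For every sufficiently large $d$, there is $F\in\mathcal F_d(0)$, whose entries are constants or sinusoids, such that every $A$ representing $F$ with error $c\,d^{-1/\gamma}$ satisfies*

$$\|A\|_q\ge c\,d^{\,2s-3+1/q},\qquad q\in[1,\infty].$$

*In particular, $W_q(d,0)\ge c\,d^{2s-3}$.*

Proof in Appendix B.1. The curves have the form

$$F(t)=D(t)^*HD(t),\qquad D(t)=\operatorname{diag}\big(a_je^{\mathrm ix_jt}\big)_{|j|\le J},\tag{1}$$

where, for nodes $y_{-J}<\dots<y_J$,

$$v^*Hv=\sum_{j=-J+1}^{J}\frac{|v_j-v_{j-1}|^2}{y_j-y_{j-1}}-\frac{|v_J-v_{-J}|^2}{y_J-y_{-J}}.\tag{2}$$

By the Cauchy–Schwarz inequality, $H\succeq0$, and its kernel consists of the *affine* vectors $v_j=\alpha+\alpha'y_j$. Matrices of corank two supported on a cycle are a classical obstruction to sparse PSD decompositions (Agler et al., 1988). We turn this into an obstruction to smoothness.

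A representation of $F$ splits $H$ into PSD pieces indexed by a frequency $\omega$. If $A$ is small, each piece essentially involves only the coordinates with $x_j$ close to $\omega$. Each piece must also vanish on affine vectors. A tent-shaped vector is affine away from three points, so the pieces give it little energy, whereas $H$ gives it much.

The difficulty is to close the cycle. The corner entry of $F$ oscillates quickly, so its amplitude must be small, but amplitudes that decay too fast destroy locality. Both requirements can be met when $k<2s$.

**Remark (Finite-dimensional models).** The matrix $\mathbf B$ optimized by Muzellec et al. (2021, Section 3.1) has the same non-zero eigenvalues as the operator it encodes. Hence Theorem 1 applies to it, whatever the number and position of the samples.

**Corollary 2 (Operator-valued curves).** *Let $s>3/2$. There is a curve of PSD operators on $\ell^2$ which is $C^k$ for all $k<2s$, and which no bounded $A\succeq0$ on $\mathcal H\otimes\ell^2$ represents exactly.*

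*Proof.* Let $k_n\uparrow2s$. By Theorem 1, there are curves $F_n$, each with bounded derivatives of all orders, such that $\|F_n\|_{C^{k_n}}\le1$ and $\Omega_\infty(F_n)\ge n$. Their direct sum is $C^k$ for all $k<2s$. A representation of it would compress to a representation of each $F_n$. ∎

For comparison, a scalar oscillation gives the following bound, proved in Appendix B.2.

**Proposition 3 (Scalar lower bound).** *For $s>1/2$, $k>0$ and small $\varepsilon>0$, we have $W_q(1,\varepsilon)\ge c\,\varepsilon^{-(2s-1+1/q-k)/k}$. In particular, $W_q(1,0)=\infty$ if $k<2s-1+1/q$.*

## 4. Matching the Lower Bound

The previous section limits how far the representation theorem can be improved. We now show that these limits are reached, first uniformly in $d$ and then for fixed $d$.

### 4.1 Bounds That Are Uniform in the Size

**Theorem 4 (Upper bounds).** *For all $d\ge1$ and $q\in[1,\infty]$:*

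*(i) If $s>3/2$, $2<k<2s$ and $k$ is admissible, then $W_q(d,\varepsilon)\le C\varepsilon^{-(2s-3+1/q)\gamma}$ for $0<\varepsilon\le1$.*

*(ii) If $k>2s$, then $W_q(d,0)\le C$.*

*(iii) If $k\ge2$ and $2s+1/q<3$, then $W_q(d,0)\le C$.*

Proof in Appendix C.1. For (i), we treat the eigenvalues above $r^{-2}$ with resolvents, at a cost $r^{2s-3}$ in operator norm. The rest is written with a factor half as smooth as $F$, cut into windows of length $1/r$, at an additional cost $\varepsilon^{-(2s-k)/k}/r$. The two costs balance at $r=\varepsilon^{-\gamma}$.

**Corollary 5 (Exact dependence on the smallest eigenvalue).** *Under the assumptions of Theorem 4(i), as $\varepsilon\to0$,*

$$\sup_dW_\infty(d,\varepsilon)\asymp\varepsilon^{-\frac{(2s-3)(2s-k)}{k(2s-2)}},\qquad \sup_dW_1(d,\varepsilon)\asymp\varepsilon^{-\frac{2s-k}{k}}.$$

*Proof.* The upper bounds are Theorem 4(i), and the second lower bound is Proposition 3. For the first, take $F$ from Theorem 1 with $d=\lfloor(c/2\varepsilon)^\gamma\rfloor$. If $A$ represents $F/2+\varepsilon I\in\mathcal F_d(\varepsilon)$ exactly, then $2A$ represents $F$ with error $2\varepsilon$. ∎

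**Remark (Comparison with the square root).** The smoothness assumed by Muzellec et al. (2021) corresponds to $k=s\in\mathbb N$. For $s\ge3$, the best operator norm is then of order $\varepsilon^{-(s-3/2)/(s-1)}$, and the best trace is of order $d/\varepsilon$. The square root construction costs $\varepsilon^{-(s-3/2)}$ already for $\varepsilon+\sin^2t$.

### 4.2 Matrices of Fixed Size

It remains to check that the growth in Theorem 1 is really due to the size, that is, that the cost is finite for each $d$.

**Theorem 6 (Fixed size).** *If $s>3/2$ and $k>2s-1+1/q$, then $W_q(d,0)\le Cd^{\,C}$.*

Proof in Appendix C.2. At each scale, a factor of $F$ can be smoothed except near the zeros of a determinant. Counting these zeros confines the remaining roughness to a very small set. For $s>3/2$, we thus obtain three regimes.

| Smoothness | Worst-case cost $W_q(d,0)$ |
|---|---|
| $k<2s-1+1/q$ | infinite, already for $d=1$ |
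| $2s-1+1/q<k<2s$ | between $c\,d^{2s-3}$ and $Cd^{\,C}$ |
| $k>2s$ | bounded uniformly in $d$ |

## Conclusion and Future Work

For curves, extra smoothness can replace positive definiteness in the SoS model, and we have determined how much is needed. When $s>3/2$, a bound that is uniform in the matrix size requires one more derivative in operator norm, and half a derivative more in Hilbert–Schmidt norm. We have not settled the critical values of $k$, the exact power of $d$ in the middle regime, or the exact power of $\varepsilon$ for $1<q<\infty$. Our results concern one input variable, and do not cover Hessians of multivariate convex functions.

## Appendix A. Preliminary Results

### A.1 Conventions

*Complex scalars.* All proofs use Hermitian matrices and complex-valued functions. If $F$ is real and $A$ represents it, so does the real operator $(A+\bar A)/2$. Conversely, a Hermitian $F$ is a compression, by a constant isometry, of the real curve
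$$\begin{pmatrix}\operatorname{Re}F&-\operatorname{Im}F\\ \operatorname{Im}F&\operatorname{Re}F\end{pmatrix},$$
which has the same spectrum and $C^k$ norm. Compressing a representation increases neither its norm nor its error. Hence lower bounds pass to real curves, and survive padding with zeros.

*Periodicity.* In upper bounds, we replace $F$ by the $2\pi$-periodic extension of $\zeta F+(1-\zeta)I$, where $\zeta\in C_c^\infty(-\pi,\pi)$ takes values in $[0,1]$ and equals $1$ on $\mathcal X$. This preserves $F\succeq\varepsilon I$ and gives $\|F\|_{C^k}\le C$.

*Scales.* We write $\|M\|_{k,\rho}=\|M(\rho\,\cdot)\|_{C^k}$. The Leibniz rule bounds products in these norms, as well as inverses that are uniformly bounded. Cauchy's formula then bounds square roots of uniformly positive definite curves. None of these estimates depends on $d$.

*Smoothing.* Fix a real even Schwartz function whose Fourier transform is supported in $[-1,1]$ and equals $1$ near $0$. Let $V_N$ be convolution with its mass-preserving dilate at scale $1/N$. If $F$ is periodic and $\|F\|_{C^k}\le C$, then $V_NF$ is a trigonometric polynomial of degree at most $N$, and Taylor's formula gives

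$$\|V_NF\|_{C^k}\le C,\qquad\|F-V_NF\|_{k,1/N}\le CN^{-k}.\tag{3}$$

*Factors.* Let $M(t):\mathbb C^d\to\mathcal K$ be a family of operators into a Hilbert space, and define $T_M:\mathcal K\to\mathcal H^d$ by $T_My=M(\cdot)^*y$. When $T_M$ is bounded, $A=T_MT_M^*$ represents $|M|^2$ exactly, and $\|A\|_q=\|T_M\|_{2q}^2$. Note also that $\Omega_q$ is subadditive.

### A.2 Localization

**Lemma 7.** *Let $0<\rho\le1$.*

*(a) Suppose that every curve $F(t_0+\rho\,\cdot)$, $t_0\in\mathbb R$, has a representation with error $\delta$ and $\|A\|_q\le K$. Then $F$ has one with error $\delta$ and $\|A\|_q\le CK\rho^{1-2s-1/q}$.*

*(b) Let $k$ be admissible and $\|M\|_{k,\rho}\le\alpha$. If $M$ vanishes on $\mathcal X$ outside $\nu$ intervals of length $\rho$, then $\|T_M\|_{2q}^2\le Cd^{1/q}\nu\alpha^2\rho^{1-2s}$. One may always take $\nu\le3/\rho$.*

*(c) If $k$ is admissible and $\|M\|_{k,\rho}\le\alpha$, then $\Omega_q(|M|^2)\le Cd^{1/q}\alpha^2\rho^{1-2s-1/q}$.*

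*Proof.* Recall that $\|g\|^2_{H^s(\mathbb R)}$ is equivalent to $\int|g|^2+\int|g^{(s)}|^2$ if $s$ is an integer. Otherwise, with $n=\lfloor s\rfloor$, it is equivalent to
$$\int|g|^2+\iint\frac{|g^{(n)}(t)-g^{(n)}(t')|^2}{|t-t'|^{1+2(s-n)}}\,dt\,dt'.$$
Choose a real $\chi\in C_c^\infty(\mathcal X)$ with $\sum_{i\in\mathbb Z}\chi(\cdot-i)^2=1$. Define $\mathcal J:\bigoplus_i\mathcal H^d\to\mathcal H^d$ by $\mathcal J(g_i)_i=\sum_i(\chi g_i)(\cdot/\rho-i)$, where $|i|\le1+1/\rho$. At most two terms are non-zero at any point, so the formulas above give $\|\mathcal J\|^2\le C\rho^{1-2s}$.

For (a), take $A=\mathcal J(\bigoplus_iA_i)\mathcal J^*$, where $A_i$ represents $F(\rho i+\rho\,\cdot)$.

For (b), let $M_i=\chi M(\rho i+\rho\,\cdot)$, so that $T_My=\mathcal J(T_{M_i}y)_i$. All but $4\nu$ indices can be discarded. The same formulas give $\|T_{M_i}\|^2\le C\alpha^2$. Summing them over an orthonormal basis of $\mathcal K$ gives $\|T_{M_i}\|_2^2\le Cd\alpha^2$. This proves (b) for $q=\infty$ and $q=1$, and Hölder's inequality gives the other values.

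For (c), apply (b) at unit scale to each $M(t_0+\rho\,\cdot)$, and then apply (a). ∎

### A.3 Factors That Are Half as Smooth

We need a counterpart of Bony's theorem with constants independent of $d$, but with no bound on the number of squares. The proof adapts the classical prediction argument behind Fejér–Riesz factorization (see Dritschel, 2004, for its form with Schur complements). Here, the past is observed with a noise that decreases with distance.

**Lemma 8.** *Let $F$ be periodic and PSD, with $\|F\|_{C^k}\le C$. Then $F=|L|^2$ with $L=\sum_{j\ge1}L_j$, where $L_j$ is an operator-valued trigonometric polynomial of degree at most $2^{j+1}$ and $\sup_t\|L_j(t)\|\le C2^{-jk/2}$. If $F$ has degree at most $R\ge1$, we may take $L_j=0$ for $2^j>CR$.*

*Proof.* Set $R=\infty$ if no degree bound is given.

**Step 1: a decreasing family.** Let $\mathcal K$ be the space of periodic $L^2$ functions with values in $\mathbb C^d$, with normalized measure. Let $S$ be multiplication by $F^{1/2}$. Define $\psi(m)=0$ for $m\le0$, $\psi(m)=m^k$ for $0<m\le R$, and $\psi(m)=\infty$ for $m>R$.

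For $\omega\in\mathbb Z$ and $\Lambda>0$, let $\Psi_\omega^\Lambda$ multiply the Fourier coefficient of index $x$ by $\min(\psi(\omega-x),\Lambda)$. The operators $(I+S\Psi^\Lambda_\omega S)^{-1}$ decrease in both $\Lambda$ and $\omega$. Let $Q_\omega$ be their strong limit as $\Lambda\to\infty$. For a trigonometric polynomial $u$ and $n\ge1$, we claim that

$$\begin{aligned}\langle Su,Q_\omega Su\rangle&\le\|u\|^2/\psi(n)&&\text{if $u$ has frequencies}\le\omega-n,\\ \langle Su,(I-Q_\omega)Su\rangle&\le Cn^{-k}\|u\|^2&&\text{if $u$ has frequencies}\ge\omega+n.\end{aligned}\tag{4}$$

The first bound follows from $X^*(I+XX^*)^{-1}X\preceq I$ with $X=S(\Psi_\omega^\Lambda)^{1/2}$.

For the second, $I-(I+XX^*)^{-1}\preceq XX^*$ bounds the left side by
$$\sum_{1\le m\le R}m^k\,|\widehat{Fu}(\omega-m)|^2,$$
since the coefficients with $m>R$ vanish. Only $F-V_NF$ contributes to the terms with $N<n+m\le2N$. By (3), these terms add up to at most $CN^{-k}\|u\|^2$. Summing over $N=n,2n,4n,\dots$ proves (4). Note that both left sides vanish when $n>R$.

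**Step 2: the factor.** Let $E_\omega=Q_\omega-Q_{\omega+1}\succeq0$, and define $B_xv=E_0^{1/2}S(e^{\mathrm ix\cdot}v)$ for $v\in\mathbb C^d$. Multiplication by $e^{\mathrm it}$ commutes with $S$ and conjugates $E_\omega$ into $E_{\omega+1}$. Hence

$$\langle Su,E_\omega Su\rangle=\Big\|\sum_xB_{x-\omega}\hat u(x)\Big\|^2.\tag{5}$$

By (4), these quantities sum over $\omega$ to $\langle u,Fu\rangle$. Polarization gives $\sum_\omega B_{x-\omega}^*B_{y-\omega}=\hat F(x-y)$. Thus $L(t)=\sum_xB_xe^{-\mathrm ixt}$ satisfies $|L|^2=F$ almost everywhere. Moreover, $\|B_x\|\le C$, and $B_x=0$ for $|x|>R+1$.

**Step 3: dyadic pieces.** Let $j\ge2$ and $n=2^{j-2}$. Let $w$ be the piecewise affine hat function supported on $[2n,8n]$ with peak $w(4n)=1$, or its reflection about $0$. With $b_x=w(n\lfloor x/n\rfloor)$, we have $w(x)=\frac1n\sum_{\omega=0}^{n-1}b_{x+\omega}$.

Fix $t$ and a unit vector $v$, and set $\hat u(x)=b_xe^{-\mathrm ixt}v$. Then $\|u\|^2\le5n$, and the frequencies of $u$ are either all at least $3n$ or all below $-2n$. Convexity, (5) and (4) give

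$$\Big\|\sum_xw(x)B_xe^{-\mathrm ixt}v\Big\|^2\le\frac1n\langle Su,(Q_0-Q_n)Su\rangle\le Cn^{-k}.$$

Let $L_j$ be the sum of the contributions of the two hats. The hats sum to $1$ on $|x|\ge4$, and we let $L_1$ be the remaining part. The series $\sum_jL_j$ converges uniformly, so $|L|^2=F$ everywhere. ∎

## Appendix B. Lower Bounds: Proofs

Fix a real $\chi\in C_c^\infty(\mathcal X)$ with $\int\chi^2=1$. Given $A\succeq0$, and $D$ as in (1) with $a_j>0$ and $x_j\in\mathbb R$, define

$$M(\omega)=\frac1{\sqrt{2\pi}}\int\chi(t)A^{1/2}\Phi(t)D(t)^{-1}e^{\mathrm i\omega t}\,dt.$$

**Lemma 9.** *There is a function $K\ge0$ such that, for all vectors $v$ and all integrable $\varphi:\mathbb R\to[0,1]$,*

$$\|M(\omega)v\|^2\le K(\omega)\sum_j\frac{|v_j|^2}{a_j^2\langle x_j-\omega\rangle^{2s}},\qquad\int\varphi K\le C\Big(\int\varphi\Big)^{1-1/q}\|A\|_q.$$

*Proof.* Let $z_\xi\in\mathcal H$ represent the functional $g\mapsto(2\pi)^{-1/2}\int\chi ge^{\mathrm i\xi t}dt$. Since $\|\chi e^{\mathrm i\xi\cdot}\|_{H^{-s}}\le C\langle\xi\rangle^{-s}$, we have $\|z_\xi\|\le C\langle\xi\rangle^{-s}$. Also,
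$$\int\langle\xi\rangle^{2s}|\langle z_\xi,g\rangle|^2d\xi\le C\|\chi g\|_{H^s(\mathbb R)}^2\le C\|g\|_{\mathcal H}^2.$$

Define $Z_\omega u=(u_j\langle x_j-\omega\rangle^sz_{x_j-\omega})_j$. Then $\|Z_\omega\|\le C$ and $\int Z_\omega Z_\omega^*\,d\omega\preceq CI$. Since $M(\omega)v=A^{1/2}(v_ja_j^{-1}z_{x_j-\omega})_j$, the first claim holds with $K(\omega)=\|Z_\omega^*AZ_\omega\|$.

Choose a measurable unit top eigenvector $u_\omega$ of $Z_\omega^*AZ_\omega$, and let $Y=\int\varphi(\omega)Z_\omega u_\omega u_\omega^*Z_\omega^*\,d\omega$. Then $0\preceq Y\preceq CI$, $\operatorname{tr}Y\le C\int\varphi$ and $\int\varphi K=\operatorname{tr}(AY)$. Hölder's inequality gives the second claim. ∎

### B.1 Proof of Theorem 1

**Step 1: the nodes.** Let $m$ be a large even integer, $\beta=(2s-k)/(k-2)$ and $\ell=\lceil\beta^{-1}\log_2m\rceil$. For $0\le i\le\ell$, set

$$\theta_i=(1+\min(i,\ell-i))^{-2},\qquad n_i=\big\lceil m\,2^{-\beta i}\theta_i^{-2/(k-2)}\big\rceil.$$

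Then $n_0=m$, $n_\ell=1$, $\sum_i\theta_i\le C$ and $\sum_in_i\le Cm$. Consecutive $\theta_i$ are within a constant factor of each other, and so are consecutive $n_i$.

For $0\le j\le m$, let $x_j=y_j=j$ and $a_j=1$. Append blocks $i=0,\dots,\ell$, where block $i$ consists of $n_i$ consecutive indices with

$$x_j-x_{j-1}=\frac{2^im}{n_i},\qquad y_j-y_{j-1}=\frac{\theta_im}{n_i},\qquad a_j^2=\frac{y_j-y_{j-1}}{(x_j-x_{j-1})^k}.$$

Let $J\le Cm$ be the last index. Set $x_{-j}=-x_j$, $y_{-j}=-y_j$ and $a_{-j}=a_j$, and define $F$ by (1) and (2). We have $m\le y_J\le Cm$, and $x_j\in(2^im,2^{i+1}m]$ in block $i$. Since $k>2$,

$$\sum_{j\in\text{block }i}a_j^{-2}=\frac{n_i^{2-k}(2^im)^k}{\theta_im}\le m\,\theta_i\,2^{2si}.$$

Using $2+2s/\beta=1/\gamma$, we obtain

$$\sum_{|j|>m}a_j^{-2}|x_j|^{-2s}\le Cm^{1-2s},\qquad\sum_ja_j^{-2}\le Cm\,2^{2s\ell}\le Cm^{1/\gamma-1}.\tag{6}$$

**Step 2: smoothness.** Neighbouring amplitudes are comparable, as are neighbouring increments, and $x_j-x_{j-1}\ge c$. Hence:

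- The diagonal entries of $F$ are bounded constants.
- The entry $(j-1,j)$ has frequency $x_j-x_{j-1}$ and modulus at most $C(x_j-x_{j-1})^{-k}$.
- The corner entry $(-J,J)$ has frequency $2^{\ell+2}m$ and modulus $a_J^2/(2y_J)\le(2^\ell m)^{-k}$.

Every entry is therefore bounded in $C^k$. Each row and column has at most three non-zero entries, so $\|F\|_{C^k}\le C$.

**Step 3: test vectors.** Let $v_j=(m/2-|y_j|)_+$, so that $v^*Hv=m$. Let $h=m/100$. Cut $\mathbb R$ at the six points $b\pm h$, where $b\in\{0,\pm m/2\}$. For each of the seven resulting intervals $\Delta$, we choose a vector $w^\Delta$ such that

$$w_j^\Delta=v_j\quad\text{whenever }\operatorname{dist}(x_j,\Delta)\le h.\tag{7}$$

- On the two unbounded intervals, $w^\Delta=0$.
- On the two intervals between kinks, $w_j^\Delta=m/2\pm y_j$. These vectors lie in $\ker H$.
- On the interval around a kink $b$, $w_j^\Delta$ is an affine function of $y_j$ plus $\sigma(2h-|y_j-b|)_+$, where $\sigma=1$ for $b=0$ and $\sigma=-1/2$ otherwise. Then $(w^\Delta)^*Hw^\Delta\le4h$.

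All entries of these vectors are bounded by $Cm$.

**Step 4: comparing energies.** Let $A$ represent $F$ with error $\delta=c\,m^{-1/\gamma}$. By Plancherel's theorem, every vector $w$ satisfies

$$\Big|\int\|M(\omega)w\|^2d\omega-w^*Hw\Big|\le\delta\sum_j|w_j|^2a_j^{-2}.$$

By (6), if $c$ is small, the right side is at most $m/100$ for $v$ and for each $w^\Delta$. Writing $v=w^\Delta+(v-w^\Delta)$ on $\Delta$, we get

$$0.99\,m\le2\Big(12h+\frac{5m}{100}\Big)+2\sum_\Delta\int_\Delta\|M(\omega)(v-w^\Delta)\|^2d\omega.\tag{8}$$

The first term on the right equals $0.34\,m$.

**Step 5: conclusion.** Let $\varphi(\omega)=(1+|\omega|/m)^{-2s}$. We claim that, for $\omega\in\Delta$,

$$\sum_j\frac{|v_j-w_j^\Delta|^2}{a_j^2\langle x_j-\omega\rangle^{2s}}\le Cm^{3-2s}\varphi(\omega).$$

Suppose first that $\Delta$ is bounded, so that $|\omega|\le0.51\,m$. By (7), the indices $|j|\le m$ contribute at most $Cm^3h^{-2s}$. The others satisfy $|x_j-\omega|\ge|x_j|/3$, and contribute at most $Cm^{3-2s}$ by (6). If $\Delta$ is unbounded, only the indices $|j|<m/2$ contribute, and they satisfy $|x_j-\omega|\ge c(m+|\omega|)$. This proves the claim.

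Lemma 9 and (8) now give
$$m\le Cm^{3-2s}\,m^{1-1/q}\|A\|_q,$$
that is, $\|A\|_q\ge c\,m^{2s-3+1/q}$. Given $d$, choose $m\asymp d$ with $2(2J+1)\le d$. Dividing $F$ by a constant, passing to its real form and padding with zeros completes the proof. ∎

### B.2 Proof of Proposition 3

Let $f=\varepsilon(2+\cos Nt)$ with $N=c\,\varepsilon^{-1/k}$, so that $f\in\mathcal F_1(\varepsilon)$. Suppose $F_A=f$, and take $D=1$. Plancherel's theorem gives $\int\|M\|^2\le3\varepsilon$ and, for large $N$,

$$\Big|\int\langle M(\omega),M(\omega+N)\rangle\,d\omega\Big|=\Big|\int\chi^2fe^{\mathrm iNt}dt\Big|\ge\varepsilon/4.$$

One of $|\omega|$ and $|\omega+N|$ is at least $N/2$. The Cauchy–Schwarz inequality therefore gives $\int_{|\omega|\ge N/2}\|M\|^2\ge c\,\varepsilon$. By Lemma 9 with $\varphi=(1+|\omega|/N)^{-2s}$, this integral is at most $CN^{1-2s-1/q}\|A\|_q$. ∎

## Appendix C. Upper Bounds: Proofs

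### C.1 Proof of Theorem 4

Part (ii) follows from Lemmas 8 and 7(b), which give $\|T_L\|_{2q}\le Cd^{1/(2q)}\sum_j2^{j(s-k/2)}$. We turn to (i) and (iii).

**Step 1: resolvents.** We use the positivity argument of Glaeser (1963). Let $P\succeq0$ satisfy $\|P\|_{C^k}\le C$, with $k\ge2$. For $r\ge1$ and $t_0\in\mathbb R$, write

$$\tilde P(\tau)=r^2P(t_0+\tau/r)=\tilde P(0)+\tau\tilde P'(0)+Y(\tau).$$

The $C^k$ norm of $Y$ on $[-4,4]$ is bounded by a constant $C_1\ge1$. Let $X=\tilde P(0)+C_1I$. Positivity at $\tau=\pm4$ gives $\pm4\tilde P'(0)\preceq X$.

On $[-2,2]$, the matrix $I+\tilde P$ dominates both $I$ and $X/2-CI$, and therefore dominates $cX$. Thus $Z=X^{-1/2}(I+\tilde P)X^{-1/2}$ is bounded in $C^k$ and bounded below there. Since $X^{1/2}(I+\tilde P)^{-1}=Z^{-1}X^{-1/2}$, we obtain

$$\|X^{1/2}(I+\tilde P)^{-1}\|_{C^k[-2,2]}\le C.\tag{9}$$

In particular, $G_i=(I+4^iP)^{-1}$ satisfies $\|G_i\|_{k,2^{-i}}\le C$.

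**Step 2: splitting the spectrum.** For $n\ge0$, we have

$$P=P^2G_0+\sum_{0\le i<n}3\cdot4^{-i}(I-G_i)^2(4I-3G_i)^{-1}+4^{-n}(I-G_n)^2+G_nPG_n.\tag{10}$$

Indeed, the first term is $P-PG_0$, the term of index $i$ is $PG_i-PG_{i+1}$, and the last two terms add up to $PG_n$.

Every term but the last has the form $|M|^2$ with $\|M\|_{k,2^{-i}}\le C2^{-i}$ for the corresponding $i\le n$. For instance, the term of index $i$ has the factor $\sqrt3\,2^{-i}(I-G_i)(4I-3G_i)^{-1/2}$. By Lemma 7(c), such a term costs at most $Cd^{1/q}2^{i(2s-3+1/q)}$.

Taking $P=F$ and letting $n\to\infty$ proves (iii), since $\|PG_n\|\le4^{-n}$.

**Step 3: truncation.** For (i), take $R=C\varepsilon^{-1/k}$ so large that $\|F-V_RF\|_{k,1/R}\le\varepsilon/4$. Let $P=V_RF-\frac\varepsilon2I\succeq0$. Choose $r=2^n$ with $r^{2s-2}\asymp R^{2s-k}$. Then $r\asymp\varepsilon^{-\gamma}$ and $r\le CR$.

We have $F-P\succeq\frac\varepsilon4I$ and $\|(F-P)^{1/2}\|_{k,1/R}\le C\sqrt\varepsilon$. Lemma 7(c) gives

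$$\Omega_q(F-P)\le Cd^{1/q}\varepsilon R^{2s-1+1/q}\le Cd^{1/q}r^{2s-3+1/q}.$$

Since $s>3/2$, the same bound holds for the sum of all terms of (10) but the last.

**Step 4: the last term.** Write $P=|L|^2$ as in Lemma 8. Fix $t_0$ and set $G(\tau)=G_n(t_0+\tau/r)$. On this window, $G_nPG_n$ has the factor

$$M(\tau)=L(t_0)G(\tau)+\sum_{2^j\le CR}\big(L_j(t_0+\tau/r)-L_j(t_0)\big)G(\tau).$$

Since $\|L(t_0)X^{-1/2}\|\le1/r$, (9) bounds the first term by $C/r$ in $C^k[-2,2]$. By Bernstein's inequality, the terms with $2^j\le r$ have total norm at most $C\sum_j2^{-jk/2}2^j/r\le C/r$ in the same space, because $k>2$. Each remaining term has $\|\cdot\|_{k,r2^{-j}}$ norm at most $C2^{-jk/2}$.

After multiplying by a cutoff equal to $1$ on $\mathcal X$, Lemma 7(b) gives

$$d^{-1/(2q)}\|T_M\|_{2q}\le\frac Cr+C\sum_{r<2^j\le CR}2^{-jk/2}\Big(\frac{2^j}{r}\Big)^s\le\frac Cr+\frac{CR^{s-k/2}}{r^s}\le\frac Cr.$$

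Lemma 7(a) now yields $\Omega_q(G_nPG_n)\le Cd^{1/q}r^{2s-3+1/q}$, which proves (i). ∎

### C.2 Proof of Theorem 6

Let $\kappa=k-(2s-1+1/q)>0$ and $\eta=\min(1,\kappa)/(8s+10)$. Set $N_0=C_0d^{3/\eta^2}$, where $C_0$ is large in terms of $s$, $k$ and $q$.

Write the periodic curve as $F=|L|^2$ by Lemma 8, and let $L^N=\sum_{2^{j+1}\le N}L_j$. This polynomial has degree at most $N$, is bounded by $C$, and is within $CN^{-k/2}$ of $L$. We first work at a single scale.

**Lemma 10.** *Let $N\ge N_0$ and $\rho=N^{-1-2\eta}$. There are a factor $S$ with $E=F-|S|^2\succeq0$, and a function $\vartheta:\mathbb R\to[0,\pi/2]$, such that*

$$\|\vartheta\|_{k,\rho}\le C,\qquad\|(S-L^N)\sin\vartheta\|_{k,\rho}\le N^{-k/2+\eta},\qquad\|E\sin\vartheta\|_{k,\rho}\le N^{-k+\eta}.$$

*On any interval of length $1/N$, $\cos\vartheta$ vanishes outside at most $N^{\eta^2}$ intervals of length $N^{-1-\eta}$.*

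*Proof.* **Step 1: correcting the factor.** Let $\lambda=N^{-k}$, $p=L^N$, $e=L-p$ and $\Gamma=|p|^2+\lambda I$. By (3), we can take $P=V_NF+C\lambda I\succeq0$. Let $Y$ be the Hermitian solution of

$$\Gamma Y+Y\Gamma=P-|p|^2.$$

The right side equals $\Gamma^{1/2}B+B^*\Gamma^{1/2}$, where $B=\Gamma^{-1/2}\big(p^*e+\tfrac12(P-F+|e|^2)\big)$ has norm at most $C\sqrt\lambda$. In an eigenbasis of $\Gamma$, with eigenvalues $g_i^2$,

$$|(\Gamma^{1/2}Y)_{ij}|=\frac{g_i\,|g_iB_{ij}+g_j\overline{B_{ji}}|}{g_i^2+g_j^2}\le|B_{ij}|+|B_{ji}|.$$

Hence $\|\Gamma^{1/2}Y\|\le2\|B\|_2\le C\sqrt{d\lambda}$. The same bound holds for $\|pY\|$ and for $\sqrt\lambda\|Y\|$.

The factor $\tilde p=p(I+Y)$ satisfies $|\tilde p|^2=P-2\lambda Y+|pY|^2$. We may thus choose $\mu=Cd\lambda\le1$ such that $F$, $P$ and $|\tilde p|^2$ are within $\mu/2$ of each other. Let $G=F(F+\mu I)^{-1}$ and $S=\tilde pG$. Then

$$E=\mu G(I+G)+G(F-|\tilde p|^2)G\succeq0.$$

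**Step 2: counting poles.** The functions

$$f_1=\mu^{-1/2}pY,\quad f_2=\mu(P+\mu I)^{-1},\quad f_3=\mu^{-1/2}\tilde pf_2,\quad f_4=\mu^{-1}(P-|\tilde p|^2)$$

are bounded by $C$ on $\mathbb R$. They extend meromorphically, with $p^*$ continued as $p(\bar z)^*$. Let $Q$ be $\det(P+\mu I)$ times the squared determinant of the map $Y\mapsto\Gamma Y+Y\Gamma$ on $\mathbb C^{d\times d}$. By Cramer's rule, each $Qf_i$ is entire.

The polynomials $p$, $p^*$ and $P$ are bounded by $C$ on the strip $|\operatorname{Im}z|\le4/N$. With $\Lambda=Cd^2\log N$, it follows that $|Q|$ and $\|Qf_i\|$ are at most $e^\Lambda$ on this strip. On $\mathbb R$, we have $|Q|\ge\lambda^{2d^2+d}\ge e^{-\Lambda}$. By Jensen's formula, every disc of radius $2/N$ with a real center contains at most $C\Lambda$ zeros of $Q$. Our choice of $N_0$ ensures $C\Lambda\le N^{\eta^2}$.

Let $\mathcal Z$ be the zero set of $Q$, and $h=N^{-1-\eta}$. By mollifying an indicator function, choose $\vartheta$ with $\|\vartheta\|_{k,h}\le C$, equal to $0$ where $\operatorname{dist}(t,\mathcal Z)\le2h$, and to $\pi/2$ where this distance is at least $4h$. The claims on $\vartheta$ and $\cos\vartheta$ follow.

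**Step 3: smoothness away from the poles.** Let $t\in\mathbb R$ satisfy $\operatorname{dist}(t,\mathcal Z)\ge h$. Harnack's inequality for $\Lambda-\log|Q|$ gives $|Q|\ge e^{-5\Lambda}$ on $|z-t|\le h/2$. Thus $\|f_i\|\le e^{6\Lambda}$ on this disc, while $\|f_i\|\le C$ on its real diameter.

In either half-disc, the arc has harmonic measure at most $C/\Lambda$ at points with $|z-t|\le h/\Lambda$. Since $\log\|f_i\|$ is subharmonic, $\|f_i\|\le C$ at these points. As $h/\Lambda\ge\rho$, Cauchy's estimates give $\|f_i^{(n)}(t)\|\le C\rho^{-n}$ for $n\le k+1$.

Finally, let $U=(I+\mu^{-1}(F-P)f_2)^{-1}$, which has norm at most $2$. We have

$$G=I-f_2U,\qquad S-p=\sqrt\mu\,(f_1-f_3U),\qquad F-|\tilde p|^2=F-P+\mu f_4.$$

Together with (3), these identities bound $S-p$ by $C\sqrt\mu$ and $E$ by $C\mu$, in $C^k$ at scale $\rho$, on every interval of length $\rho$ that meets $\{\vartheta\ne0\}$. The stated bounds follow for $N\ge N_0$. ∎

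*Proof of the theorem.* **Step 1: combining the scales.** Let $N_{n+1}=N_n^{1+\eta}$, and let $\rho_n,S_n,E_n,\vartheta_n$ be given by Lemma 10 for $N_n$. Set $p_n=L^{N_n}$, $\chi_n=\cos\vartheta_n$, $\sigma_n=\sin\vartheta_n$ and $\Pi_n=\chi_0\cdots\chi_{n-1}$. Define

$$X_l=\sigma_l^2(S_l-p_l)+\chi_l^2(p_{l+1}-p_l),\qquad\Sigma_n=p_n+\sum_{l\ge n}(\chi_n\cdots\chi_{l-1})^2X_l.$$

Then $\Sigma_n\to L$ uniformly, and $\Sigma_n=\sigma_n^2S_n+\chi_n^2\Sigma_{n+1}$. It follows that

$$F-|\Sigma_n|^2=\sigma_n^2E_n+|\chi_n\sigma_n(S_n-\Sigma_{n+1})|^2+\chi_n^2\,(F-|\Sigma_{n+1}|^2).$$

With $M_n=\Pi_{n+1}\sigma_n(S_n-\Sigma_{n+1})$ and $F_n=\Pi_n^2\sigma_n^2E_n\succeq0$, iterating this identity gives

$$F=|\Sigma_0|^2+\sum_{n\ge0}|M_n|^2+\sum_{n\ge0}F_n.\tag{11}$$

**Step 2: the explicit squares.** Expanding the series writes $\Sigma_0-p_0$ as a sum of terms of index $l\ge0$. Likewise, $M_n$ is a sum of terms of index $l\ge n$, the first being $\Pi_{n+1}\sigma_n(S_n-p_{n+1})$.

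A term of index $l$ vanishes wherever $\Pi_l$ does. By Lemma 10 and Bernstein's inequality, its $\|\cdot\|_{k,\rho_l}$ norm is at most $C^{l+1}N_l^{-k/2+\eta}\le N_l^{-k/2+2\eta}$.

By induction, $\{\Pi_l\ne0\}\cap\mathcal X$ is covered by at most $3N_0\prod_{i<l}N_i^{\eta^2}\le3N_0N_l^\eta$ intervals of length $1/N_l$. It is therefore covered by $CN_0N_l^{3\eta}$ intervals of length $\rho_l$. For a term of index $l$, Lemma 7(b) gives

$$\|T\|_2^2\le CdN_0\,N_l^{\,2s-1-k+(4s+5)\eta}\le CdN_0\,N_l^{-\kappa/2}.$$

Also $\|T_{p_0}\|_2^2\le CdN_0^{2s}$, and $\sum_n\big(\sum_{l\ge n}N_l^{-\kappa/4}\big)^2\le C$. Hence $|\Sigma_0|^2+\sum_n|M_n|^2$ has an exact representation of trace at most $CdN_0^{2s}$.

**Step 3: the remainders.** Let $K(\delta)$ be the supremum, over Hermitian PSD curves of size $d$ with $\|F\|_{C^k}\le1$, of the least $\|A\|_q$ among representations with error $\delta$. Taking $A=0$ shows that $K(1)=0$.

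We have $\|F_n\|_{k,\rho_n}\le N_n^{-k+2\eta}$. If $K(\delta)<\infty$, Lemma 7(a) represents $F_n$ with error $\delta N_n^{-k+2\eta}$ and norm at most

$$CK(\delta)N_n^{-k+2\eta}\rho_n^{1-2s-1/q}\le CK(\delta)N_n^{-\kappa/2}.$$

For $C_0$ large, summing over $n$ in (11) yields

$$K(\delta/2)\le CdN_0^{2s}+\tfrac12K(\delta).$$

Thus $K(2^{-i})\le CdN_0^{2s}$ for all $i$. The corresponding operators have a cluster point in the weak operator topology. It is PSD, represents $F$ exactly, and obeys the same bound by lower semi-continuity of Schatten norms. Since $N_0=C_0d^{3/\eta^2}$, this proves the theorem. ∎
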